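# CONVEX SETS IN DIMENSION FOUR WITH APPROXIMATE SEMIDEFINITE REPRESENTATION OF POLYLOGARITHMIC SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K\subset\mathbb R^n$, $n\le 4$, be a compact semialgebraic subset of the unit ball $\mathbf B$, described by $m$ polynomials of degree at most $d$. For every $\epsilon\in(0,1/2]$ we prove that some convex set between $\mathrm{co}(\mathbf K)$ and $\mathrm{co}(\mathbf K)+\epsilon\mathbf B$ has a semidefinite representation of size at most $C\log^c(1/\epsilon)$. The exponent $c$ is absolute. The constant $C$ depends only on $m$ and $d$, and the proof gives no value for it. No convexity, smoothness or curvature is assumed. The representation is diagonal, that is, a linear program.

## 1. Introduction

A *semidefinite representation* (SDr) of a convex set expresses it as a projection of an affine section of the cone of positive semidefinite $M\times M$ matrices. We call $M$ its size. If the matrices are diagonal, the set is a projection of a polyhedron with $M$ inequalities.

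Lasserre [12] obtained two kinds of SDr for the convex hull of a compact basic semialgebraic set $\mathbf K$. The first is exact, and requires degree bounds for certificates of positivity of affine polynomials. Such bounds hold under curvature assumptions [8, 11], but can fail in the plane [13]. In high dimension $\mathrm{co}(\mathbf K)$ may have no SDr at all [14]. The second kind [12, Theorems 6 and 11] represents a set $\mathbf K_\epsilon$ within distance $\epsilon$ of $\mathrm{co}(\mathbf K)$, and always exists. We are concerned with its size, about which the following is known.

- Effective Positivstellensätze bound the order of Lasserre's relaxation by a power of $1/\epsilon$; see e.g. [1, 18]. The error at order $r$ can be of order $r^{-2}$ already for univariate problems [9].
- Every convex body has polyhedral approximations with $O(\epsilon^{-(n-1)/2})$ facets [5].
- Ben-Tal and Nemirovski [3] approximate the second-order cone by linear programs of size $O(\log(1/\epsilon))$. Scheiderer proved that this cone represents closed convex semialgebraic sets in the plane [15], closed convex hulls of curves in $\mathbb R^3$ [16], and bodies with Nash-smooth, positively curved boundary [17].

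**Contribution.** We obtain a polylogarithmic bound for all compact semialgebraic sets in dimension at most four.

**Theorem 1.** *There is an absolute constant $c$, and for all $m,d$ a constant $C(m,d)$, with the following property. Let $n\le4$, and let $\mathbf K\subseteq\mathbf B\subset\mathbb R^n$ be a nonempty compact set defined by a Boolean combination of sign conditions on $m$ polynomials of degree at most $d$. For every $\epsilon\in(0,1/2]$ there is a polytope $\mathbf K_\epsilon$ with*
$$\mathrm{co}(\mathbf K)\subseteq\mathbf K_\epsilon\subseteq\mathrm{co}(\mathbf K)+\epsilon\mathbf B$$
*that has a diagonal SDr of size at most $C(m,d)\log^c(1/\epsilon)$.*

For diagonal SDr this is optimal up to the value of $c$. Indeed, a polygon that approximates the disc has $\Omega(\epsilon^{-1/2})$ vertices, while a polyhedron with $M$ inequalities has at most $2^M$ faces. Unlike the sets in [12], our $\mathbf K_\epsilon$ is not given by an explicit formula. We do not decide whether an exact SDr always exists in $\mathbb R^4$.

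The proof studies the slack function $\langle x,y\rangle$ between the body and its polar, which has rank at most five. We write it locally in terms of squares of differences $U(x)-U'(y)$, to which the folding idea of [3] applies, and conclude by Yannakakis' factorization argument [19]. The local form is found at a pair $(x,y)$ over a non-Archimedean real closed field. The use of such fields to study SDr comes from Scheiderer [14, 15] and Bodirsky, Kummer and Thom [4].

## 2. Reduction to a local statement

### 2.1. Notation and definitions

A *kernel* is a real function on a product of two sets. Its *rank* is the least number of products $A(x)B(y)$ that sum to it. For the *nonnegative rank* one requires $A,B\ge0$.

A uniformly bounded family of kernels is *cheap* if, for all $\epsilon\le1/2$, each member is uniformly within $\epsilon$ of a kernel of nonnegative rank $O(\log^c(1/\epsilon))$. The implied constant may depend on the family, but all exponents $c$ below are absolute. Sums and products of cheap kernels are cheap.

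A *difference* is a kernel $U(x)-U'(y)$ with $U,U'$ uniformly bounded. A kernel $E$ is *$\delta$-small* if $E=\sum_{j\ge0}E_j$, where $E_j$ is a sum of $O((j+1)^6)$ products $A(x)B(y)$ whose sup norms add up to at most $\delta2^{-j-1}$.

### 2.2. Cheap kernels

**Lemma 2.** (a) *If $E$ is $\delta$-small, then $\delta\pm E$ is cheap.*

(b) *The square of a difference is cheap.*

(c) *Fix $\Pi>0$ and let $r,\delta\in(0,1]$. Suppose that $U/r$ stays within $\delta$ of $s+\Pi\mathbb Z$, and $U'/r$ within $\delta$ of $s'+\Pi\mathbb Z$. Then*
$$(U-U')^2-r^2\big(\mathrm{dist}(s-s',\Pi\mathbb Z)^2-C\delta\big)$$
*is cheap, uniformly in $r$, for some $C=C(\Pi)$.*

(d) *Let $D$ be a positive definite quadratic form or binary quartic form, evaluated at differences. If $\delta$ is small enough in terms of $D$, then adding $\delta$-small kernels to the coefficients of $D$ gives a cheap kernel.*

*Proof.* (a) If $|A|\le\alpha$ and $|B|\le\beta$, then
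$$2(\alpha\beta+AB)=(\alpha+A)(\beta+B)+(\alpha-A)(\beta-B).\tag{2.1}$$
Apply this to the terms with $j=O(\log(1/\epsilon))$.

(b) For $\ell>0$ put $\phi_j(t)=\mathrm{dist}(t,2^j\ell\mathbb Z)$, so that $\phi_{j-1}=2^{j-2}\ell-|\phi_j-2^{j-2}\ell|$. We have
$$(t-t')^2-(|t|-|t'|)^2=4(t_+t'_-+t_-t'_+).$$
Hence passing from $j$ to $j-1$ decreases $(\phi_j(U)-\phi_j(U'))^2$ by a kernel of nonnegative rank at most two. Moreover $\phi_j(U)=|U|$ once $2^{j-1}\ell\ge\sup|U|$. Telescoping, and discarding the scales $2^j\ell\le\epsilon$, shows that
$$(U-U')^2-(\phi_0(U)-\phi_0(U'))^2\tag{2.2}$$
is cheap, uniformly in $\ell$. Take $\ell=\epsilon$.

(c) Assume $s'\in[0,\Pi]$, subtract $rs'$ from $U$ and $U'$, and take $\ell=r\Pi$ in (2.2). The subtracted square is $r^2(\mathrm{dist}(s-s',\Pi\mathbb Z)^2+E)$ with $E$ $C\delta$-small. Use (a).

(d) Let $\nu=\deg D$, and fix linear forms $L_j$ whose $\nu$-th powers span the forms of degree $\nu$. The perturbed form equals
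$$\Big(D-C\delta\sum L_j^\nu\Big)+\sum(C\delta+E_j)L_j^\nu$$
with $E_j$ $C\delta$-small. The first term is nonnegative, so it is a sum of squares of linear forms or a product of two such sums. Use (a) and (b). □

### 2.3. Charts

Let $X_a,Y_a\subset\mathbb R^5$ be uniformly bounded semialgebraic families with $\langle x,y\rangle\ge0$ on $X_a\times Y_a$.

**Definition 3.** A *chart* consists of a number $\eta>0$ and semialgebraic families $X_{a,\lambda},Y_{a,\lambda}\subset\mathbb R^5$, $\lambda\in\mathbb R_{>0}^{40}$, such that the restrictions of $\langle x,y\rangle$ to the rectangles $X_{a,\lambda}\times Y_{a,\lambda}$ form a cheap family. Its *domain* is the semialgebraic set of $(a,x,y)$ for which there is $\lambda$ such that
$$(x,y)\in X_{a,\lambda'}\times Y_{a,\lambda'}\quad\text{whenever }|\lambda_i'/\lambda_i-1|\le\eta\text{ for all }i.$$

**Proposition 4.** *Finitely many domains of charts cover $\{(a,x,y):x\in X_a,\ y\in Y_a\}$.*

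This is proved in §§3–5.

*Proof of Theorem 1.* Restrict to the affine hull and use John's theorem. It then suffices to treat the sets $\mathbf K_a$, with coefficient vector $a$, for which $G=\mathrm{co}(\mathbf K_a)$ satisfies $\mathbf B\subseteq G\subseteq n\mathbf B$, and to find a polytope between $G$ and $(1+\epsilon/2)G$. Apply Proposition 4 to
$$X_a=\{(1,\xi):\xi\in\mathrm{int}\,G\},\qquad Y_a=\{(1,-\zeta):\zeta\in\mathrm{int}\,G^\circ\},$$
padded with zeros if $n<4$. Choose a chart and a witness $\lambda(a,x,y)$ semialgebraically. Put $L=\log(1/\epsilon)$, with $\epsilon$ small. All constants below are independent of $a$.

For fixed $a$, each coordinate $\lambda_i$ satisfies a nonzero polynomial equation $\sum_jA_{ij}(\xi,\zeta)\lambda_i^j=0$ of bounded degree. By the Remez inequality [6], if $A_{ij}\neq0$ and $C$ is large, the part of $G\times G^\circ$ where $|A_{ij}|<\epsilon^C\|A_{ij}\|$ has volume $o(\epsilon^{2n})$. So there are translates of $\epsilon\mathbb Z^n$, meeting $\mathrm{int}\,G$ and $\mathrm{int}\,G^\circ$ in sets $S$ and $S'$, such that $S\times S'$ avoids all these parts.

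The two largest terms of each equation are comparable. Hence on $S\times S'$ each $\log\lambda_i$ lies in $O(1)$ intervals of length $O(L)$. Rounding $\log\lambda$ to a fine grid, we cover $S\times S'$ by $O(L^{40})$ chart rectangles.

The sides of these rectangles have bounded semialgebraic complexity, so they generate only $O(L^{200})$ Boolean atoms in each factor [2]. Each product of atoms that meets $S\times S'$ lies in a chart rectangle. Summing over these disjoint products, we find that $1-\langle\xi,\zeta\rangle$ is within $\epsilon$, on $S\times S'$, of a kernel of nonnegative rank $M=O(L^c)$.

The error has rank at most $M+5$. Expanding its rows in a row basis of maximal volume writes it as $\sum A_iB_i$ with $|A_i|\le1$ and $|B_i|\le\epsilon$. By (2.1), there are nonnegative vectors $\mathbf a(\xi),\mathbf b(\zeta)$ of length $O(M)$ with
$$1+(M+5)\epsilon-\langle\xi,\zeta\rangle=\langle\mathbf a(\xi),\mathbf b(\zeta)\rangle\quad\text{on }S\times S'.$$
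Let $Q$ be the set of $\xi\in\mathbb R^n$ for which some $\mathbf a\ge0$ satisfies these equations for all $\zeta\in S'$. It has a diagonal SDr of size $O(M)$, and
$$\mathrm{co}(S)\subseteq Q\subseteq(1+(M+5)\epsilon)\,\mathrm{co}(S')^\circ.$$
Also $\mathrm{co}(S)\supseteq(1-O(\epsilon))G$ and $\mathrm{co}(S')\supseteq(1-O(\epsilon))G^\circ$. So a dilate of $Q$ lies between $G$ and $(1+O(\sqrt\epsilon))G$. Finally, replace $\epsilon$ by a small multiple of $\epsilon^2$. □

## 3. Nonnegative kernels of rank five

The next two lemmas are the main use of the bound on the dimension.

**Lemma 5.** *Let $\mathcal G=\mathbb R^k\rtimes T$, where $T\cong\mathbb R^l$ acts diagonally. Let $p\ge0$ be analytic on $\mathcal G$ and zero at the identity, and let the kernel $p(g'^{-1}g)$ have rank at most five. Suppose that the Hessian of $p$ at the identity is nonzero, and is positive definite on $\mathbb R^k$. Then $p(\exp Z)=0$ for all $Z$ in its null space.*

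*Proof.* Otherwise $p(\exp\zeta Z)=b\zeta^{2j}+\cdots$ with $b>0$ and $j\ge2$. Let $H=\mathbb R^k$ if $k>0$. If $k=0$, let $H$ be a line on which the Hessian is positive. Use coordinates $(\xi,\zeta)\mapsto\xi\exp(\zeta Z)$ on the subgroup $H\exp(\mathbb RZ)$, and expand the kernel in powers of $\xi-\xi'$ and $\zeta-\zeta'$.

By nonnegativity, the terms linear in $\xi-\xi'$ are divisible by $(\zeta-\zeta')^j$. Scale $\xi,\xi'$ by $t^j$ and $\zeta,\zeta'$ by $t$, divide by $t^{2j}$, and let $t\to0$. Restricting $\xi,\xi'$ to a line, we get a nonnegative kernel $q(\xi-\xi',\zeta-\zeta')$ of rank at most five, where
$$q=\xi^2+b'\xi\zeta^j+b\zeta^{2j}.$$
Its rank is the dimension of the span of the derivatives of $q$. The $2j+1$ polynomials $\partial_\zeta^iq$ are independent, so $j=2$ and they form a basis. Then $\partial_\xi q=2\xi+b'\zeta^2$ is proportional to $\partial_\zeta^2q=2b'\xi+12b\zeta^2$. This gives $b'^2=12b$, whereas $q\ge0$ gives $b'^2\le4b$. □

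**Lemma 6.** *Let $q_{ss'}$ be nonnegative monic quartic polynomials, indexed by pairs of elements of a set, with $q_{ss}=\xi^4$. If the kernel $q_{ss'}(\xi-\xi')$ has rank at most five, then $q_{ss'}=(\xi+\mu(s)-\mu(s'))^4$ for some function $\mu$.*

*Proof.* Fix $s_0$. The $\xi$-derivatives of orders $0,\dots,4$ of $(\xi,s)\mapsto q_{ss_0}(\xi)$ are independent, so they span the columns of the kernel. Hence $q_{ss'}=A_{s'}B_s\xi^4$, where $A_{s'},B_s\in\mathbb R[\partial]/(\partial^5)$ have constant term one. The diagonal condition gives $A_sB_s=1$.

Thus $q_{ss'}=e^D\xi^4$ and $q_{s's}=e^{-D}\xi^4$, with $D=\log B_s-\log B_{s'}=\sum_{i=1}^4\beta_i\partial^i$. After translation, both polynomials
$$\xi^4\pm(12\beta_2\xi^2+24\beta_3\xi+24\beta_4)+12\beta_2^2$$
are nonnegative. We may assume $\beta_2\le0$. Averaging the first over $\xi=\pm\sqrt{-6\beta_2}$ gives $\beta_4\ge\beta_2^2$. Evaluating the second at $0$ gives $\beta_4\le\beta_2^2/2$. So $\beta_2=\beta_4=0$, and then $\beta_3=0$. □

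## 4. The slack function at a non-Archimedean point

By the compactness theorem, Proposition 4 follows if every point $(a,x,y)$, with $x\in X_a$ and $y\in Y_a$ over a real closed field $\mathbb U_0\supsetneq\mathbb R$, lies in the extension to $\mathbb U_0$ of the domain of a chart. Fix such a point.

### 4.1. Fields of symbols

We work in an ultrapower $\mathbb U$ of $\mathbb U_0$. Finitely often we replace $\mathbb U$ by an ultrapower of itself, which is again an ultrapower of $\mathbb U_0$.

Write $\mathfrak m$ for the infinitesimals, $o(1)$ for an infinitesimal, and $\mathrm{st}$ for the standard part. Choose a divisible subgroup $\Gamma\subset\mathbb U_{>0}$ of representatives of the Archimedean classes, and enlarge it with $\mathbb U$. Let $|b|_v\in\Gamma\cup\{0\}$ represent the class of $|b|$. This is a valuation with residue field $\mathbb R$. We refer to [7] for valuation theory.

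An *internal function* is given by a family of semialgebraic functions $F(a,\cdot)$ on subsets of $\mathbb C^k$, with $F$ defined over $\mathbb R$, indexed by the index set of the ultrapower. These functions do not depend on $x$ or $y$. By the theorems of Tarski and Łoś, Cauchy's estimates, Taylor's formula and the quantitative inverse function theorem hold for holomorphic internal functions and their $\mathbb U$-linear combinations.

Fix $t\in\mathbb U_{>0}^k$. A *symbol* is a function $p(z)=F(a,t_1z_1,\dots,t_kz_k)$, with $F$ internal, that is holomorphic on $\Delta=\{z\in\mathbb U[i]^k:|z_l-1|<1/2\}$, is real on real points, and satisfies
$$p(z)=p(1)z^\alpha(1+o(1))\quad\text{on }\Delta,\qquad\text{for some }\alpha\in\mathbb Q^k.$$
A *symbol field* is a real closed field $P\supseteq\mathbb R$ of symbols in which the exponent $\alpha$ of $p\ne0$ depends only on $|p|_v:=|p(1)|_v$. Its value group is denoted $\Gamma_P$.

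**Lemma 7.** (a) *If $s\in\Gamma\setminus\Gamma_P$, the real closure of $P(sz_{k+1})$ is a symbol field in $k+1$ variables, with $t_{k+1}=s$.*

(b) *After passing to an ultrapower, $P$ is contained in a spherically complete symbol field with the same value group.*

*Proof.* (a) The terms of a finite sum $\sum p_q(sz_{k+1})^q$, $q\in\mathbb Q$, have distinct valuations. So such sums, and their quotients, are symbols. They form a field $P_1$ with divisible value group and residue field $\mathbb R$, whose real closure is therefore its henselization.

Let $O$ be the valuation ring of $P_1$. The henselization is a union of fields $P_1(\zeta)$, where $\zeta$ is a root of a monic irreducible polynomial over $O$, its residue is a simple root of the reduced polynomial, and the valuation ring of $P_1(\zeta)$ is a localization of $O[\zeta]$. Elements of $O$ are infinitesimally close to real constants on all of $\Delta$. By the implicit function theorem, $\zeta$ extends uniquely to a holomorphic internal root $\mathrm{st}(\zeta)+o(1)$. Each nonzero element of $P_1(\zeta)$ is an element of $P_1$ times a unit of this localization, and so is a symbol.

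(b) A maximal immediate extension of $P$ is spherically complete and real closed. Being an elementary extension of $P$, it embeds over $P$ in an ultrapower of $P$. Its elements thereby become holomorphic internal functions over the corresponding ultrapower of $\mathbb U$.

Each has the form $p(1+e)$, with $p\in P$ and $|e|\le e_0$ for an infinitesimal $e_0\in P$. Almost all components of $e$ are then infinitesimal elements of $P$, hence infinitesimal on all of $\Delta$. So $e(z)=o(1)$ on $\Delta$. □

Let $\Omega$ be a maximal immediate extension of $\mathbb U$.

**Lemma 8.** *Let $\iota:P_1\to P_2$ be an $\mathbb R$-isomorphism of real closed subfields of $\mathbb U$. Suppose that $\iota(b)=\chi(|b|_v)\,b\,(1+o(1))$ for a character $\chi:\Gamma\to\mathbb R_{>0}$. Then $\iota$ extends to an automorphism of $\Omega$ with the same property.*

*Proof.* Choose a complement $\Gamma_1$ in $\Gamma$ of the value group of $P_1$. Extend $\iota$ to $P_1(\Gamma_1)\to P_2(\Gamma_1)$ by $\gamma\mapsto\chi(\gamma)\gamma$. The field $\Omega$ is a maximal immediate extension of both fields, and such extensions are unique in residue characteristic zero [10]. □

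### 4.2. Seminorms

Let $P$ be spherically complete, with valuation ring $O_P$. By induction on $j$:

(LC) *Every chain of cosets of $O_P$-submodules of $P^j$ has a common point.*

A *seminorm* is an ultrametric map $N:P^5\to\Gamma\cup\{0\}$ with $N(ph)=|p|_vN(h)$. A basis is *orthogonal* if $N(\sum p_ih_i)=\max|p_i|_vN(h_i)$. By (LC), best approximations from subspaces exist, and hence so do orthogonal bases.

Two seminorms $N_2\le N_1$ have a common orthogonal basis. Indeed, if $N_2\ne0$, take $h_1$ maximizing $N_2/N_1$; the maximum is attained on an $N_1$-orthogonal basis. Take a linear form $\ell$ with $\ell(h_1)=1$ and $|\ell|_v\le N_2/N_2(h_1)$. Then $\ker\ell$ is orthogonal to $h_1$ for both seminorms, and we conclude by induction.

A *representation* is an expression $\sum_\mu h_\mu\otimes h'_\mu$ of the identity matrix. For seminorms $N,N'$ put
$$W(N,N')=\min\ \max_\mu N(h_\mu)N'(h'_\mu),$$
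the minimum being over all representations. By expanding the $h'_\mu$, one sees that it is attained by any pair of dual bases $(h_i),(h'_i)$ with $(h'_i)$ orthogonal for $N'$. The symmetric statement also holds. Hence $W$ commutes with maxima in each argument. If $(h_i)$ and $(h'_j)$ are both orthogonal and the identity is $\sum p_{ij}h_i\otimes h'_j$, then
$$W(N,N')=\max|p_{ij}|_vN(h_i)N'(h'_j).\tag{4.1}$$

### 4.3. Stages and their kernels

For $h,h'\in P^5$ put
$$f_h(z)=\langle x,h(z)\rangle,\qquad f'_{h'}(z)=\langle h'(z),y\rangle.$$
Products of vectors, such as $rc$, are coordinatewise.

A *stage* consists of a spherically complete symbol field $P$ in $k\ge0$ variables, centers $u,u'\in(1+\mathfrak m)^k$, radii $r\in\Gamma^k$ with $r_l\le1$, seminorms $N,N'$, and a weight $w\in\Gamma$. We require $W(N,N')\le w$ and
$$|f_h(u+rc)|_v\le N(h),\qquad|f'_{h'}(u'+rc)|_v\le N'(h')\tag{4.2}$$
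for all $c\in\mathbb U[i]^k$ with $|c_l|\le1/3$.

Extend the exponent map of $P$ to a homomorphism $\alpha:\Gamma\to\mathbb Q^k$. If $\gamma=N(h)\ne0$, define the real analytic function
$$\bar f_h(c)=\mathrm{st}\big(\gamma^{-1}z^{-\alpha(\gamma)}f_h(z)\big),\qquad z=u+rc.$$
Define $\bar f'_{h'}$ likewise. Let $T=\mathrm{Hom}(\Gamma/\Gamma_P,\mathbb R_{>0})$. Take a representation with all $N(h_\mu)N'(h'_\mu)\le w$. The *kernel of the stage* is
$$\varphi(c,\sigma;c',\sigma')=\sum\sigma(N(h_\mu))\,\sigma'(N'(h'_\mu))\,\bar f_{h_\mu}(c)\,\bar f'_{h'_\mu}(c'),\qquad\sigma,\sigma'\in T,$$
summed over the $\mu$ with $N(h_\mu)N'(h'_\mu)=w$. It involves only a finite-dimensional $\mathbb Q$-subspace $\Lambda\subseteq\Gamma/\Gamma_P$, which we take to contain the classes of $w$ and the $r_l$. So we may treat $T$ as the Lie group $\mathrm{Hom}(\Lambda,\mathbb R_{>0})$.

Call $\pi=(\tilde u,\tilde u')$ a *nearby pair* if $\tilde u\in u+r\mathfrak m^k$ and $\tilde u'\in u'+r\mathfrak m^k$. Its *jet seminorms* are
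$$N_j(h)=\max_{|\beta|\le j}|r^\beta\partial^\beta f_h(\tilde u)|_v,$$
and likewise $N'_j$. They are seminorms by Leibniz's rule, since $|\partial^\beta p(\tilde u)|_v\le|p|_v$ for symbols. Cauchy's estimates give $N_j\le N$. When $N(h)\neq0$,
$$N_j(h)<N(h)\iff\text{the $j$-jet of $\bar f_h$ at $0$ vanishes.}\tag{4.3}$$
This condition does not depend on the nearby pair.

**Lemma 9.** (a) *The kernel $\varphi$ is independent of the representation, has rank at most five, and is nonnegative. Moreover*
$$\varphi(c,\sigma\tau;c',\sigma'\tau)=\tau(w)\varphi(c,\sigma;c',\sigma').\tag{4.4}$$

(b) *One has $W(N_i,N'_j)<w$ if and only if the Taylor coefficients of $\varphi$ of degree $\le i$ in $c$ and $\le j$ in $c'$ vanish for all $\sigma,\sigma'$.*

*Proof.* (a) Multiplying $h$ by $p\in P\setminus\{0\}$ multiplies $\bar f_h$ by the constant $\mathrm{st}(p(1)/|p|_v)$, and the same holds on the primed side. So expanding the $h'_\mu$ in a fixed orthogonal basis turns any representation into the same five-term sum. Identity (4.4) is clear.

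For nonnegativity, let $c$ be real and $z=u+rc$. By Lemma 8, the map $p(z)\mapsto p(1)$ extends to an automorphism $\Psi$ of $\Omega$ with character $\sigma\cdot(\mathrm{st}\,z)^{-\alpha}$. Define $\Psi'$ likewise. Both fix $\mathbb R$ and $a$, because all our fields $P$ will contain $a$ as a constant. Hence $\Psi x\in X_a$ and $\Psi'y\in Y_a$ over $\Omega$, and
$$0\le\langle\Psi x,\Psi'y\rangle=\sum\Psi(f_{h_\mu}(z))\,\Psi'(f'_{h'_\mu}(z'))=w(\varphi+o(1)).$$

(b) Take bases $(h_\mu)$ orthogonal for $N,N_i$ and $(h'_\mu)$ orthogonal for $N',N'_j$. Consider the $i$-jets in $c$ of the functions $\sigma(N(h_\mu))\bar f_{h_\mu}(c)$. By (4.3) they vanish unless $N_i(h_\mu)=N(h_\mu)$.

The remaining jets are linearly independent. Indeed, different classes modulo $\Gamma_P$ give different characters of $T$. Within one class we may scale the $h_\mu$ to have equal seminorm, and a real relation would then contradict orthogonality for $N_i$. The same holds on the primed side. Now apply (4.1). □

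### 4.4. Zooming in

Let $\nu\in\{2,4\}$. A stage is *critical of order $\nu$* if:

- $\varphi$ has no terms of degree less than $\nu$ in $(c,c')$;
- its part $\varphi_\nu$ of degree $\nu$ depends on $(c,c')$ only through $\sigma(r)c-\sigma'(r)c'$;
- for $\sigma=\sigma'=1$, this part is a positive definite form in $c-c'$.

For a nearby pair $\pi$ of such a stage, put
$$\rho(\pi)=\max_{i+j<\nu}\big(W(N_i,N'_j)/w\big)^{1/(\nu-i-j)}.$$
Then $\rho(\pi)<1$ by Lemma 9(b). For $\rho\in\Gamma$ with $\rho(\pi)\le\rho<1$, the *zoom by $\rho$* has centers $\pi$, radii $\rho r$, weight $\rho^\nu w$, and seminorms
$$\tilde N=\max(N_0,\rho N_1,\dots,\rho^{\nu-1}N_{\nu-1},\rho^\nu N),$$
with $\tilde N'$ defined likewise.

**Lemma 10.** *The zoom is a stage, and (4.2) holds for it for all finite $c$. Its kernel is a polynomial of degree $\nu$ in $(c,c')$, with top part $\varphi_\nu(\sigma(\rho)c,\sigma;\sigma'(\rho)c',\sigma')$.*

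*Proof.* Taylor's formula gives (4.2). The bound on $W$ holds because $W$ commutes with maxima.

Take bases orthogonal for $N,\tilde N$ and for $N',\tilde N'$, and compute both kernels from the representation in (4.1). Let $A_{i\beta}$ be the Taylor coefficients in $c$ of $z^{-\alpha(N(h_i))}f_{h_i}(z)$, where $z=\tilde u+rc$. Define $A'_{j\beta'}$ likewise. Then
$$|A_{i\beta}|_v\le N(h_i),\qquad\rho^{|\beta|}|A_{i\beta}|_v\le\tilde N(h_i).$$
Powers of $z$ are $1+o(1)$ on the zoomed polydisc. So the pair $(i,j)$ contributes to the coefficient of $c^\beta c'^{\beta'}$ in the new kernel the amount
$$\sigma(\tilde N(h_i))\,\sigma'(\tilde N'(h'_j))\ \mathrm{st}\big(\rho^{|\beta|+|\beta'|-\nu}p_{ij}(1)A_{i\beta}A'_{j\beta'}/w\big).$$
This is zero if $|\beta|+|\beta'|>\nu$. If $|\beta|+|\beta'|=\nu$ and it is nonzero, the inequalities above are equalities, so $\tilde N(h_i)=\rho^{|\beta|}N(h_i)$, and likewise for $h'_j$. This gives the top part. □

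In particular a zoom can be *recentered* at any real point $(c,c')=(v,v')$, which translates its kernel.

**Lemma 11.** *A critical stage has a nearby pair $\pi$ with one of the following properties:*

(i) *$\rho(\pi)=0$;*

(ii) *for the zoom by $\rho(\pi)$, there is no real point $(v,v')$ at which the kernel vanishes to order $\nu$ for all $\sigma,\sigma'$.*

*One can take $\pi$ within a finite multiple of $\rho(u,u')r$ of $(u,u')$.*

*Proof.* Suppose that both properties fail for all such pairs. For each of them choose a point $(v,v')$ violating (ii), and let $B(\pi)$ be the set of nearby pairs of the zoom recentered there. It is a product of two open valuation balls of radius $\rho(\pi)r$.

The jet seminorms of the zoom dominate $\rho(\pi)^iN_i$ and $\rho(\pi)^jN_j'$. So Lemma 9(b), applied to the recentered zoom, gives $\rho(\pi_1)<\rho(\pi)$ for all $\pi_1\in B(\pi)$. Hence $B(\pi_1)\subsetneq B(\pi)$. Take a maximal chain of these sets inside $B(u,u')$. We reach a contradiction by finding a common point. By symmetry it suffices to find its first component.

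*Step 1.* Put $j=\nu-1$. Take $(h'_i)$ orthogonal for $N'$ and for $N'_j$ at $u'$, with dual basis $(h_i)$. The part of $\varphi$ of degree at most $j$ in $c'$ involves only indices with $N'_j(h'_i)=N'(h'_i)=w/N(h_i)$. Since $\varphi_\nu$ is definite at $\sigma=\sigma'=1$, some $k$ of these $\bar f_{h_i}$ have independent gradients at $0$. Call the corresponding vectors $g_1,\dots,g_k$. By orthogonality,
$$|\langle g_l,h'\rangle|_v\le N(g_l)N'_j(h')/w\quad\text{for all }h',\tag{4.5}$$
with $N'_j$ taken at $u'$.

*Step 2.* For every nearby pair $\pi=(\tilde u,\tilde u')$ there are $\tilde g_l\in P^5$ with
$$N(\tilde g_l-g_l)<N(g_l),\qquad|f_{\tilde g_l}(\tilde u)|_v\le\rho(\pi)N(g_l).$$
To see this, take $(h'_i)$ orthogonal for $N'$ and for $N'_j$ at $\tilde u'$, and expand $g_l=\sum\langle g_l,h'_i\rangle h_i$ in the dual basis. By (4.3) and (4.5), the terms with $N'_j(h'_i)<N'(h'_i)$ have seminorm less than $N(g_l)$. Delete them. On each remaining term, $N_0$ is at most $N(g_l)W(N_0,N'_j)/w\le\rho(\pi)N(g_l)$.

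*Step 3.* For a member $B$ of the chain, of radius $\rho_Br$, consider the tuples $(\tilde g_l)$ with
$$N(\tilde g_l-g_l)<N(g_l),\qquad|f_{\tilde g_l}(\tilde u)|_v<\rho_BN(g_l)\quad\text{for }(\tilde u,\tilde u')\in B.$$
By Cauchy's estimates, the last condition holds on all of $B$ if it holds at one point. So, by Step 2, these sets of tuples are nonempty. They form a chain of cosets of $O_P$-modules, and (LC) gives a common tuple.

For that tuple, the map $c\mapsto(f_{\tilde g_l}(u+rc)/N(g_l))_l$ is infinitesimal at $0$. Its Jacobian has invertible standard part, and its second derivatives are bounded. It is therefore bi-Lipschitz on $\mathfrak m^k$ and has a zero $c^*\in\mathfrak m^k$. The point $u+rc^*$ lies in the first factor of every $B$. □

### 4.5. Adding variables

Call a stage *homogeneous* if $k=0$, or if it is a recentered zoom whose kernel depends on $(c,c')$ only through $\sigma(r)c-\sigma'(r)c'$. By (4.4) we then have
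$$\varphi=\sigma'(w)\,p(g'^{-1}g),\qquad g=(\sigma(r)c,\sigma),\quad g'=(\sigma'(r)c',\sigma')\in\mathbb R^k\rtimes T.$$
Here $\sigma$ acts by $\sigma(r)$, and $p(\xi,\sigma)$ is a polynomial in $\xi$ whose coefficients are finite linear combinations of characters. Recentering at $(v,v')$ replaces $p$ by $p(\xi+\sigma(r)v-v',\sigma)$.

Given a subspace $\Lambda_0\subseteq\Lambda$, choose $s_1,\dots,s_l\in\Gamma$ representing a basis. Adjoin the $s_iz_{k+i}$ and complete the field, by Lemma 7. Extend $N,N'$ by keeping orthogonal bases orthogonal, and give the new variables centers and radii $1$. We say that we have *adjoined $\Lambda_0$*. The result is a stage, with kernel
$$\varphi(c,\sigma\tau_b;c',\sigma'\tau_{b'}),\qquad\tau_b=\prod_i(1+b_i)^{-\alpha_{k+i}}.\tag{4.6}$$
Here $b,b'$ are the new coordinates, and $\sigma,\sigma'$ are now trivial on $\Lambda_0$.

**Lemma 12.** *Suppose that the function $p$ of a homogeneous stage satisfies the hypotheses of Lemma 5. After recentering at some $(v,v)$ and adjoining a subspace $\Lambda_0$, possibly zero, one obtains a critical stage of order $2$.*

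*Proof.* The null space of the Hessian is a graph $\{(\ell(\theta),\theta):\theta\in\mathfrak t_0\}$ over a subspace $\mathfrak t_0$ of the Lie algebra of $T$. By Lemma 5, $p$ vanishes on the corresponding one-parameter subgroups $(\xi(\zeta),e^{\zeta\theta})$.

For small $\zeta$, the point $\xi(\zeta)$ is a nondegenerate critical point of $p(\cdot,e^{\zeta\theta})$. So it is algebraic over a field of exponentials in $\zeta$. If $\theta(r_l)=0$, then $\xi_l(\zeta)=\ell_l(\theta)\zeta$, which forces $\ell_l(\theta)=0$. Hence $\ell_l(\theta)=v_l\theta(r_l)$ on $\mathfrak t_0$ for some real $v_l$.

After recentering at $(v,v)$, the null space is $0\times\mathfrak t_0$, and $p(0,\cdot)$ vanishes on $\exp\mathfrak t_0$. Let $\Lambda_0\subseteq\Lambda$ be the annihilator of $\mathfrak t_0$. Grouping the characters in $p(0,\cdot)$ by their restrictions to $\mathfrak t_0$ shows that $p(0,\cdot)$ vanishes on $T_0=\Lambda_0^\perp$. Therefore $T_0=\exp\mathfrak t_0$.

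By nonnegativity, $p$ vanishes to second order along $0\times T_0$. Its Hessian at the identity is definite on the directions of $\xi$ and $\tau_b$. The claim now follows from (4.6). □

### 4.6. Chains of stages

Start with $k=0$ and the field $P$ obtained by Lemma 7(b) from the real closure of $\mathbb R(a)$. Put
$$N(h)=|\langle x,h\rangle|_v,\qquad N'(h')=|\langle h',y\rangle|_v,\qquad w_0=W(N,N')\le1.$$
If $w_0=0$, there are dual bases in which, for each $i$, $\langle x,h_i\rangle=0$ or $\langle h'_i,y\rangle=0$. By Łoś's theorem, such equations define a chart containing our point, on which the kernel is zero.

So assume $w_0\neq0$. The nonzero values of $N'$ on an orthogonal basis are distinct modulo $\Gamma_P$, since the residue field is $\mathbb R$. Thus
$$p(\sigma)=\sum b_i\sigma(\gamma_i)$$
has between one and five terms, with $b_i\ne0$ and distinct $\gamma_i\in\Lambda$. If $p(1)>0$, we stop. If $p(1)=0$ and the Hessian is nonzero, we apply Lemma 12 and enter the following loop.

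**The quadratic loop.** Given a critical stage of order $2$, choose $\pi$ by Lemma 11.

- If $\rho(\pi)=0$, zoom by any $\rho<1$ and stop. We call this ending *flat*.
- Otherwise zoom by $\rho(\pi)$. A nonnegative quadratic polynomial is constant along the null directions of its top part, so the zoom is homogeneous by Lemma 10. If $p(\cdot,1)>0$, stop.
- If $p(\cdot,1)$ has a zero, recenter there, apply Lemma 12, and repeat. Here $\Lambda_0\ne0$, by Lemma 11(ii).

At $\sigma=\sigma'=1$ the kernel of each of these zooms has rank $k+2$. So $k\le3$, and the loop stops after at most three zooms.

**The quartic case.** It remains to treat an initial $p$ with $p(1)=0$ and zero Hessian. Then $p$ vanishes to order four, so the measure $\sum b_i\delta_{\gamma_i}$ annihilates all cubic polynomials. There must be five collinear points $\gamma_i$, since otherwise a product of three affine functions would vanish at all but one of them.

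Thus $p(\sigma)=\sigma(\gamma_0)q(\sigma(s))$ for some $\gamma_0\in\Gamma$ and $s\in\Gamma\setminus\Gamma_P$. By Vandermonde's determinant, $q$ vanishes to order exactly four at $1$. Adjoin the line spanned by $s$. By (4.6), the resulting stage has $k=1$ and is critical of order $4$. Choose $\pi$ by Lemma 11. If $\rho(\pi)=0$, zoom by any $\rho<1$ and stop with a flat ending.

**Lemma 13.** *If $\rho(\pi)\ne0$, the zoom by $\rho(\pi)$ is homogeneous, and all real zeros of its quartic $p(\cdot,1)$ are double.*

*Proof.* Let $u,u',r,w,\psi$ denote the centers, radius, weight and kernel of the zoom.

*Step 1: $\psi(c,1;c,1)$ is constant.* Let $\mathbb U_1$ be the ambient field before the last ultrapower. Let $P_1$ be the real closure of $P(sz)$, where $P$ is the initial field of constants.

Over $P_1$ we can scale the five initial vectors $h_i$ to have equal seminorm. At the critical stage, their functions $\bar f$ are multiples of distinct powers of $1+c$. A real change of basis makes them vanish to orders $i=0,\dots,4$. The functions of the dual basis then vanish to orders at least $4-i$, because the kernel vanishes to order four. This representation bounds $\rho(1,1)$ by an infinitesimal of $\mathbb U_1$.

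By Lemma 11, almost all components $u_j,u'_j\in\mathbb U_1$ of $u,u'$ are therefore infinitesimally close to $1$. By Lemma 8, the map $p(u'_j)\mapsto p(u_j)$, $p\in P_1$, extends to an automorphism $\Psi_j$, with trivial character, of a maximal immediate extension $\Omega_1$ of $\mathbb U_1$. Since $\Omega_1$ is an elementary extension, we may compute in its ultrapower, on which $\Psi=(\Psi_j)$ acts with $\Psi b=b(1+o(1))$.

Elements of $P_1$ are semialgebraic functions of $sz$ over $P$. Consequently, for real $c$,
$$\Psi\big(f'_{h'}(u'+rc)\big)=\langle h'(\tilde z),\Psi y\rangle,\qquad\tilde z=\Psi(s(u'+rc))/s=u+rc(1+o(1)).$$
Summing against $f_h(\tilde z)$ over dual bases that compute $\psi$ gives $\psi(c,1;c,1)=\mathrm{st}(\langle x,\Psi y\rangle/w)$. This does not depend on $c$.

*Step 2: homogeneity.* Put $\zeta=\sigma'(r)c'$ and $\xi=\sigma(r)c-\zeta$. After division by a positive kernel of rank one, $\psi$ becomes
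$$\xi^4+\sum_{i+j\le3}q_{ij}(\sigma,\sigma')\xi^i\zeta^j.$$
Nonnegativity for $|\zeta|\to\infty$ gives $q_{03}=0$ (take $\xi=0$) and $q_{12}=0$ (take $\xi$ of order $|\zeta|^{2/3}$).

Now center both $\sigma(r)c$ and $\zeta$ at $A$, rescale by $\sqrt{|A|}$, and let $A\to\pm\infty$. We obtain the nonnegative kernels $\xi^4\pm q_{21}\xi^2+q_{02}$, of rank at most five. For $\sigma=\sigma'$, Step 1 and (4.4) give $q_{02}=0$, and hence $q_{21}=0$. By Lemma 6, both vanish identically. What remains is affine in $\zeta$ and nonnegative, hence independent of $\zeta$.

*Step 3: no quadruple zero.* Otherwise recenter at it. By Lemma 6, $\psi$ is a positive multiple of
$$(\sigma(r)c-\sigma'(r)c'+\mu(\sigma)-\mu(\sigma'))^4,$$
where $\mu(1)=0$ and $\mu$ is a linear combination of characters. By (4.4), $\mu(\sigma\tau)=\mu(\tau)+\tau(r)\mu(\sigma)$.

If $r\notin\Gamma_P$, symmetry in $\sigma,\tau$ gives $\mu(\sigma)=v(\sigma(r)-1)$ for a real $v$. If $r\in\Gamma_P$, then $\mu$ is additive, hence zero, and we put $v=0$. In both cases $\psi$ vanishes to order four at $(-v,-v)$ for all $\sigma,\sigma'$. This contradicts Lemma 11(ii). □

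In this last case we keep up to three chains of stages. The *base chain* ends at the quartic zoom. For each of the at most two real zeros of $p(\cdot,1)$, a *branch* recenters at that zero, applies Lemma 12, and runs the quadratic loop.

## 5. Proof of Proposition 4

### 5.1. The expansion attached to a chain

Consider one chain. Number its initial stage and its zooms $j=0,\dots,J$, taking each zoom after recentering. Then $J\le4$. Stage $j$ has $k_j$ variables, kernel $\varphi_j$, weight $w_j$ and radii $r^{(j)}$, and $w_j=\rho_j^{\nu_j}w_{j-1}$. Put $r_l^{(j)}=1$ for $l>k_j$.

Let $P,u,u'$ belong to the last stage. Take a basis $(h'_i)$ orthogonal for $h'\mapsto|f'_{h'}(u')|_v$, with dual basis $(h_i)$. Put
$$y_i=f'_{h'_i}(u'),\qquad F_i=y_if_{h_i},\qquad F=\sum F_i.$$
We claim that, for some real $C$ and all $j$,
$$|F_i(u+r^{(j)}c)|\le Cw_j\quad\text{for complex }|c_l|\le1/4,\tag{5.1}$$
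$$\mathrm{st}\big(F(u+r^{(j)}c)/w_j\big)=\varphi_j(c,1;0,1)\quad\text{for }c\in\mathbb R^{k_j}\times0.\tag{5.2}$$

Indeed, take dual bases $(g_\mu),(g'_\mu)$ that compute $\varphi_j$, and let $p_{i\mu}=\langle h_i,g'_\mu\rangle\in P$. Orthogonality gives $|p_{i\mu}|_v|y_i|_v\le|f'_{g'_\mu}(u')|_v$. So every term of $F_i=\sum_\mu y_ip_{i\mu}f_{g_\mu}$ satisfies (5.1). In (5.2) we may replace $p_{i\mu}$ by its value at $u'$, at the cost of a factor $1+o(1)$. The sum over $i$ and $\mu$ then becomes $\sum_\mu f_{g_\mu}f'_{g'_\mu}(u')$, which proves (5.2).

For a flat ending, $W(N_{\nu_J-1},N'_0)=0$. So every $F_i$ vanishes to order $\nu_J$ at $u$.

### 5.2. The chart

As parameters $\lambda$ we take the $t_l$, $w_0$, the $\rho_j$ and the nonzero $|y_i|$, for all the chains. There are fewer than $40$, and we pad with dummies. The chains share $t_1,w_0,\rho_1$. Write $\bar y_i$ for the parameter $|y_i|$ with the sign of $y_i$, or $0$ if $y_i=0$.

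Fix a small real $\delta>0$, to be specified in §5.3 in terms of $C$ and the $\varphi_j$. Let $X_{a,\lambda}$ be empty unless $w_0\le2$, all $\rho_j\le1$, and $h_i,h'_i$ are holomorphic dual bases on $|z_l-1|<1/3$, real on real points. Otherwise let it consist of the $x$ that admit, for each chain, a real $u$ with $|u_l-1|\le\delta$ such that the functions $F_i=\bar y_if_{h_i}$ satisfy:

- (5.1) with $2C$ and $1/5$ in place of $C$ and $1/4$;
- (5.2) up to an error $\delta$ in each Taylor coefficient of order at most four;
- for a flat ending, vanishing to order $\nu_J$ at $u$.

Let $Y_{a,\lambda}$ consist of the $y$ that admit, for each chain, a real $u'$ with
$$|u'_l-1|\le\delta,\qquad|f'_{h'_i}(u')-\bar y_i|\le\delta|\bar y_i|.$$
For a branch we also require that $(u_1^{\rm branch}-u_1^{\rm base})/\rho_1$ be within $\delta$ of its standard part at the given point, and likewise for $u'$.

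The given point satisfies these conditions for all parameters $\lambda(1+o(1))$, after rescaling $u,u'$ so that $tu,tu'$ are unchanged. The admissible relative errors form an internal interval containing all infinitesimals, hence a real $\eta>0$. By Łoś's theorem, we can replace the internal functions by single semialgebraic functions of $(a,tz)$ so that the given point lies in the resulting domain. It remains to prove cheapness. From now on all quantities are real.

### 5.3. Cheapness

On a rectangle choose $u=u(x)$ and $u'=u'(y)$, and put $\xi=u'-u$. By duality of the bases,
$$\langle x,y\rangle=\sum_i e_i(y)\sum_\beta F_{i\beta}(x)\,\xi^\beta,\qquad|e_i-1|\le\delta,\tag{5.3}$$
where the $F_{i\beta}$ are the Taylor coefficients of $F_i$ at $u$. For every $j$,
$$|F_{i\beta}|\le2C\,5^{|\beta|}\,w_j/(r^{(j)})^\beta.\tag{5.4}$$
Each $\xi^\beta$ expands into at most $(|\beta|+1)^3$ products whose norms add up to at most $(2\delta)^{|\beta|}$. So a series in $\xi$ without constant term, whose coefficients are functions of $x$ of size $O(5^{|\beta|})$, is $O(\delta)$-small.

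**Chains without a quartic zoom.** Let variable $l$ first occur at stage $j(l)$. The number $\omega_l=\sqrt{w_j}/r_l^{(j)}$ is the same for all $j\ge j(l)-1$. Put $q_l=\omega_l\xi_l$ and $q_0=\sqrt{w_J}$. These are differences.

If $|\beta|\ge2$, let $l\le l'$ be the two smallest indices in $\beta$, counted with multiplicity. Then (5.4) with $j=j(l')-1$ gives $|F_{i\beta}|\le2C5^{|\beta|}\omega_l\omega_{l'}$. For $|\beta|\le2$ use (5.2) and (5.4) with $j=J$. We obtain
$$\langle x,y\rangle=\sum(G_{ll'}+E_{ll'})q_lq_{l'},\tag{5.5}$$
where the $E_{ll'}$ are $O(\delta)$-small and $G$ is the matrix of the homogenization of $\varphi_J(c,1;0,1)$. For a flat ending, $q_0$ is absent and $G$ is the matrix of the top part. In both cases $G$ is positive definite, by the stopping rule. Lemma 2(d) applies.

**The flat quartic case.** Here (5.3) reads $w_0(\kappa+E)\xi^4$, with $\kappa>0$ and $E$ $O(\delta)$-small. This is cheap.

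**The remaining quartic case.** Write $r=\rho_1$, so that $w_1=w_0r^4$. Let $p$ be the quartic of Lemma 13, and $\kappa$ its leading coefficient. The base chain gives
$$\langle x,y\rangle=w_0\Big(r^4p(\xi/r)+\sum_{i=0}^4E_i\xi^ir^{4-i}\Big),\tag{5.6}$$
with the $E_i$ $O(\delta)$-small.

For a branch at a zero $b_0$, write $p(b_0+b)=b^2R(b)$, so that $R(b)-R(0)=\kappa((b-b_1)^2-b_1^2)$ for some real $b_1$. Put $\omega_1=\sqrt{w_1}/r$. Terms of (5.3) with $\beta_1\le1$ are estimated as before. For $\beta_1\ge2$, use (5.4) with $j=1$ if $\beta_1\le4$, and with $j=0$ otherwise. In the variables of the branch, this gives
$$\langle x,y\rangle=\sum(G_{ll'}+E_{ll'})q_lq_{l'}+w_0\xi_1^2\Big(r^2\big(R(\xi_1/r)-R(0)\big)+Er\xi_1+E'\xi_1^2\Big).\tag{5.7}$$
Here $G$ is positive definite, all $E$'s are $O(\delta)$-small, and $q_1^2=w_0r^2\xi_1^2$. Moreover $\xi_1/r=\xi/r-b_0+O(\delta)$, where $\xi$ is the variable of the base chain.

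Choose $\Pi>2|b_1|$ for each branch, and $\delta_0>0$ such that each form $G(q)-\delta_0q_1^2$ is positive definite. Then choose $\delta_1$ small in terms of these data, and finally $\delta$ small in terms of $\delta_1$.

Partition each side of the rectangle according to the position of $u/r$, respectively $u'/r$, modulo $\Pi$, using the base chain and intervals of length at most $\delta$. This gives a bounded number of subrectangles. On each, $\xi/r$ stays within $O(\delta)$ of a class $b+\Pi\mathbb Z$. There are two cases.

*The class is at distance at least $\delta_1$ from the real zeros of $p$.* Factor $r^4p(\xi/r)$ into two nonnegative quadratic forms in $(\xi,r)$. A factor that is not definite is a multiple of
$$(\xi-rb_0)^2=\tfrac12\big((\xi-rb_0)^2-r^2\delta_1^2/2\big)+\tfrac12\big((\xi-rb_0)^2+r^2\delta_1^2/2\big).$$
The first summand is cheap by Lemma 2(c), and the second is definite. So $r^4p(\xi/r)$ is a cheap kernel plus a positive definite binary quartic that does not depend on $\delta$. Apply Lemma 2(d) to (5.6).

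*The class is within $\delta_1$ of a zero $b_0$.* Use (5.7) for that branch, and move $\delta_0q_1^2$ from the first summand to the second. The first summand is cheap by Lemma 2(d). Since $|b_1|<\Pi/2$ and $\delta_1$ is small, Lemma 2(c) shows that
$$H=r^2\big(R(\xi_1/r)-R(0)+\delta_0/2\big)$$
is cheap. For a small $\tau>0$, independent of $\delta$, the quadratic form $\tau H+r^2\delta_0/2$ in $(\xi_1,r)$ is positive definite. The second summand is now
$$w_0\xi_1^2\Big((1-\tau)H+\big(\tau H+r^2\delta_0/2+Er\xi_1+E'\xi_1^2\big)\Big),$$
which is cheap by Lemma 2(b) and (d).

All estimates are uniform in $a$ and $\lambda$. This proves Proposition 4, and hence Theorem 1. □

## 6. Conclusion

In dimension at most four, the approximate SDr of [12] can be replaced by a linear program of size polylogarithmic in $1/\epsilon$, uniformly in the coefficients that define $\mathbf K$. Since polynomial images of compact semialgebraic sets are again compact and semialgebraic, this also covers the convex hull of the image of such a set, of any dimension, under four polynomials. Our argument leaves open the best exponent $c$, an effective bound for $C(m,d)$, and the existence of an exact SDr in $\mathbb R^4$.
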